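\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[top=2.5cm, bottom=3cm, left=3cm, right=3cm]{geometry}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\dprod}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}

\begin{document}
\title{The Limit Laws of Sampling Dense Sets\\ by Random Lines on the Discrete Torus}
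\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
	We study the number of points that a subset of $(\bZ/p\bZ)^n$ has on a random line, when the density of the set is fixed, $n\geq 2$, and the prime $p$ tends to infinity. The mean and the variance of this number are known to depend only on the size of the set. We show that there is no other asymptotic restriction: after normalization, every law with mean zero and variance at most one occurs as a limit. For every $1\leq t=o(\sqrt p)$ we construct sets that deviate by $t$ standard deviations with probability $(1+o(1))/t^2$. In particular, neither constant in Grupel's sampling theorem for the discrete torus can be improved. The same construction shows that the spectral bound for point-line incidences in planes of prime order is asymptotically attained, constant included, for every fixed density of points and every number of lines that is much larger than $p$ and is at most half of all lines. We also treat random affine subspaces of any fixed dimension.
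\end{abstract}

\section{Introduction}

We ask how badly a random line can misjudge the size of a subset of the discrete torus. The points of a random line are essentially pairwise independent, and such points are a standard way of sampling with few random bits \cite{chor+goldreich89}. The usual guarantee for this method is Chebyshev's inequality. Lines have much more structure than pairwise independence, so one may hope for a better guarantee.

Let $p$ be a prime, let $\bZ_p=\bZ/p\bZ$, and let $n\geq 2$. Let $L=\{a,a+b,\ldots,a+(p-1)b\}$ be a uniformly random line in $\bZ_p^n$. For a set $A\subseteq\bZ_p^n$ of density $m=\#A/p^n\in(0,1)$ we consider the normalized error
\[Z_A=\frac{\#(A\cap L)-mp}{\sqrt{m(1-m)p}}.\]
In his study of sampling by random geodesics, Grupel \cite{grupel18} computed the singular values of the Radon transform on the sphere and on $\bZ_p^n$. On the torus they give $\bE Z_A^2\leq 1$. For density $1/2$ he deduced \cite[Theorem 5.2]{grupel18} that
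\begin{equation}\label{eq:grupel}
	\bP\left(\left|\#(A\cap L)-\frac p2\right|\geq\sqrt{\frac p2}\right)\leq\frac12 .
\end{equation}

The obvious examples are far from equality in \eqref{eq:grupel}. For a random set $Z_A$ is asymptotically Gaussian, and the probability is about $0.16$. For a union of parallel hyperplanes the probability tends to zero. Nevertheless, both Chebyshev's inequality and its one sided form turn out to be sharp, at almost every scale.

Throughout the paper $\alpha\in(0,1)$ is fixed and $p$ tends to infinity along all primes. The dimension $n$ may depend on $p$ in an arbitrary way.

\begin{theorem}\label{thm:tails}
	Let $n\geq 2$, and let $t=t(p)$ satisfy $1\leq t=o(\sqrt p)$. Then
	\[\max_A\,\bP\left(|Z_A|\geq t\right)=\frac{1+o(1)}{t^2}\qquad\text{and}\qquad \max_A\,\bP\left(Z_A\geq t\right)=\frac{1+o(1)}{1+t^2},\]
	where the maxima are over the sets $A\subseteq\bZ_p^n$ of size $\lfloor\alpha p^n\rfloor$.
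\end{theorem}

Taking $\alpha=1/2$ and $t$ near $\sqrt2$, we see that neither constant in \eqref{eq:grupel} can be lowered. (Since $p$ is odd, we read density $1/2$ as size $\lfloor p^n/2\rfloor$.) We always have $Z_A=O(\sqrt p)$, so only the largest possible order of $t$ is left out. Proposition \ref{prop:endpoint} shows that this is necessary: the assumption $t=o(\sqrt p)$ cannot be replaced by $t\leq c\sqrt p$ for any $c>0$.

Simulations on the sphere led Grupel to remark that nothing seems to be forced about the shape of the distribution \cite[Remark 3.5]{grupel18}. On the torus, where the variance is the same for all sets of a given size, we can describe the possible shapes completely.

\begin{theorem}\label{thm:laws}
	Let $n\geq 2$ and let $\nu$ be a probability measure on $\bR$. There are sets $A_p\subseteq\bZ_p^n$ of size $\lfloor\alpha p^n\rfloor$ such that $Z_{A_p}$ converges in distribution to $\nu$ if and only if $\nu$ has mean zero and variance at most one.
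\end{theorem}

In the plane, the variance of $Z_A$ is the source of a well known incidence bound. Let $\cL$ be a family of lines in $\bZ_p^2$, let $\beta=\#\cL/(p^2+p)$ be its density, and let $I(A,\cL)=\sum_{L\in\cL}\#(A\cap L)$. Then
\begin{equation}\label{eq:incidence}
	\left|I(A,\cL)-\frac{\#A\,\#\cL}{p}\right|\leq\sqrt{p\,\#A\,\#\cL\,(1-m)(1-\beta)}.
\end{equation}
Bounds of this form are due to Haemers \cite{haemers95} and Vinh \cite{vinh11}. See Murphy and Petridis \cite{murphy+petridis16} for the approach through the variance. Equality requires a set with only two intersection numbers. In projective planes of square order, subfields supply such sets for special values of the parameters \cite{calderbank+kantor86}. In planes of large prime order there are no such sets of density near $\alpha$ (Remark \ref{rmk:exact}). Moreover, for small sets the absence of subfields is known to give better incidence bounds \cite{bkt04,lewko26}. We show that for dense sets it does not even improve the constant.

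\begin{theorem}\label{thm:incidence}
	Let $\ell=\ell(p)$ be integers such that $\ell/p\to\infty$ and $\ell\leq (p^2+p)/2$. For either choice of sign, there are sets $A\subseteq\bZ_p^2$ of size $\lfloor\alpha p^2\rfloor$ and families $\cL$ of $\ell$ lines such that
	\[I(A,\cL)-\frac{\#A\,\#\cL}{p}=\pm(1+o(1))\sqrt{p\,\#A\,\#\cL\,(1-m)(1-\beta)}.\]
\end{theorem}

Sharpness up to constant factors of related incidence estimates is discussed by Fraser and Rakhmonov \cite{fraser+rakhmonov25}. The distribution of $\#(A\cap L)$ was recently studied by Nagy and Weiner \cite{nagy+weiner26a,nagy+weiner26b}, who are concerned with the number of lines sharing one exact intersection size. Our results are about weak limits and tails, and do not address individual values.

Our proofs give no explicit rate of convergence, and they use the assumption that the density is fixed.

\begin{question}
	Does Theorem \ref{thm:laws} remain true for sets of density $p^{-\delta}$, where $0<\delta<1$?
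\end{question}

All three theorems come from one construction, which works for affine subspaces of any fixed dimension $k$. For a uniformly random $k$~dimensional affine subspace $E\subseteq\bZ_p^n$ we write
\[Z_A=\frac{\#(A\cap E)-mp^k}{\sqrt{m(1-m)p^k}}.\]
The construction puts almost all of the variance on a family of subspaces of prescribed size, and it prescribes the distribution on this family.

\begin{theorem}\label{thm:general}
	Fix $k\geq1$ and a probability measure $\nu$ on $\bR$ with mean zero and variance one. Let $n>k$, and let $t=t(p)$ satisfy $1\leq t=o(p^{k/2})$. There are sets $A_p\subseteq\bZ_p^n$ of size $\lfloor\alpha p^n\rfloor$ and families $\cE_p$ of $k$~dimensional affine subspaces such that
	\[\bP(E\in\cE_p)=\frac{1+o(1)}{t^2},\]
	and such that the law of $Z_{A_p}/t$, conditioned on $E\in\cE_p$, converges weakly to $\nu$.
\end{theorem}

In Section \ref{sec:radon} we reduce the problem to finding a function such that both the function and its Radon transform have approximately prescribed laws. In Section \ref{sec:moduli} we show that any two laws with mean zero and variance one are approximately the laws of two trigonometric polynomials $G$ and $H$ with $|\widehat G|=|\widehat H|$. In Section \ref{sec:waves} we show that for such a pair, a normalized sum of many plane waves with profile $H$ can be made to look like a single copy of $G$. The Radon transform separates the waves, and this proves Theorem \ref{thm:general} in Section \ref{sec:subspaces}. We return to lines in Section \ref{sec:lines}.

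Several ingredients are classical. Quadratic phases are the usual way to flatten a spectrum, as in Kahane's ultraflat polynomials \cite{kahane80}. Proposition \ref{prop:theta} is an instance of the expansion of a theta sum near a rational point \cite{fjk77}, known in optics as the fractional Talbot effect \cite{berry+klein96}. Sums of plane waves were used by Janson \cite{janson88} to show that pairwise independence does not imply the central limit theorem.

\section{The Radon Transform}\label{sec:radon}

We write $\bT=\bR/\bZ$ and $e(x)=e^{2\pi ix}$, and we denote the fractional part of $x$ by $\{x\}$. Finite sets, tori and unit cubes carry their uniform probability measures, and $\norm{\cdot}$ is the corresponding $L^2$ norm.

Let $\cP$ be the set of probability measures on $\bR$ with mean zero and variance one. For $s>0$, let $\nu_s\in\cP$ be the measure with mass $1/(1+s^2)$ at $s$ and the remaining mass at $-1/s$.

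We compare laws by the quadratic Wasserstein distance $W(\mu,\nu)=\inf(\bE|X-Y|^2)^{1/2}$, where the infimum is over couplings of $X\sim\mu$ and $Y\sim\nu$. A function appearing as an argument of $W$ stands for its law. We use three standard facts \cite[Chapters 2 and 7]{villani03}. First, $W(f,g)\leq\norm{f-g}$, with equality when $f$ and $g$ are similarly ordered. Second, convergence in $W$ is equivalent to weak convergence together with convergence of second moments. Third, a mixture of laws that are within distance $\eps$ of $\mu$ is itself within distance $\eps$ of $\mu$.

\begin{defi}
	Let $1\leq k<n$. The normalized Radon transform of $f:\bZ_p^n\to\bR$ is the function
	\[Uf(E)=p^{-k/2}\sum_{x\in E}f(x)\]
	on the set of $k$~dimensional affine subspaces of $\bZ_p^n$.
\end{defi}

Thus $Z_A=Uf_A$, where $f_A=(1_A-m)/\sqrt{m(1-m)}$ has mean zero and norm one. The next identity is well known. For $k=1$ it is \cite[Proposition 5.1]{grupel18}.

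\begin{prop}\label{prop:variance}
	If $f:\bZ_p^n\to\bR$ has mean zero, then so does $Uf$, and
	\[\norm{Uf}^2=\frac{p^n-p^k}{p^n-1}\norm{f}^2\leq\norm f^2.\]
\end{prop}

\begin{proof}
	A random point of $E$ is uniform in $\bZ_p^n$, and a random pair of distinct points of $E$ is uniform among the pairs of distinct points of $\bZ_p^n$. The mean of $f(x)f(x')$ over such pairs is $-\norm f^2/(p^n-1)$. Hence $\norm{Uf}^2=\norm f^2-(p^k-1)\norm f^2/(p^n-1)$.
\end{proof}

So an error that is small in $L^2$ stays small under $U$. This allows us to construct functions instead of sets.

\begin{prop}\label{prop:rounding}
	Let $s=\sqrt{(1-\alpha)/\alpha}$, and let $f_p:\bZ_p^n\to\bR$ be functions of mean zero with $W(f_p,\nu_s)\to0$. Let $A_p$ consist of the $\lfloor\alpha p^n\rfloor$ points at which $f_p$ is largest, with ties broken arbitrarily. Then $\norm{Z_{A_p}-Uf_p}\to0$.
\end{prop}

\begin{proof}
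	The functions $f_{A_p}$ and $f_p$ are similarly ordered, so
	\[\norm{f_{A_p}-f_p}=W(f_{A_p},f_p)\leq W(f_{A_p},\nu_s)+W(f_p,\nu_s).\]
	The first term tends to zero since the density of $A_p$ tends to $\alpha$. Now apply Proposition \ref{prop:variance} to $f_{A_p}-f_p$.
\end{proof}

\section{Functions with the Same Fourier Moduli}\label{sec:moduli}

In this section we show that the moduli of the Fourier coefficients are no obstacle to passing from one law in $\cP$ to another. For later use, we also need the frequencies to lie on distinct lines through the origin.

\begin{defi}
	A vector in $\bZ^d$ is primitive if the greatest common divisor of its coordinates is one. A real trigonometric polynomial $G$ on $\bT^d$ is primitive if its spectrum $\{\xi;\;\widehat G(\xi)\neq0\}$ consists of primitive vectors.
\end{defi}

A primitive polynomial has mean zero. Two primitive vectors are proportional only if they are equal up to sign. For a symmetric set $S\subseteq\bZ^d\setminus\{0\}$, we denote by $S_+$ a subset containing one vector from each pair $\pm\xi$.

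\begin{prop}\label{prop:primitive}
	Let $\mu\in\cP$ and $\eps>0$. There is a primitive polynomial $G$, on a torus of some dimension, such that $\norm G=1$ and $W(G,\mu)<\eps$.
\end{prop}

\begin{proof}
	The quantile function $g$ of $\mu$ is an element of $L^2(\bT)$ with law $\mu$, and $\widehat g(0)=0$. The function
	\[g_d(\theta_0,\ldots,\theta_d)=g\left(\theta_0+\sqrt2\,\{\theta_1\}+\cdots+\sqrt2\,\{\theta_d\}\right)\]
	on $\bT^{d+1}$ also has law $\mu$. Writing $\psi_j(\theta)=e(j\sqrt2\,\{\theta\})$, we have
	\[\widehat{g_d}(j,\zeta_1,\ldots,\zeta_d)=\widehat g(j)\,\widehat{\psi_j}(\zeta_1)\cdots\widehat{\psi_j}(\zeta_d).\]
	A frequency with some $\zeta_i=1$ is primitive. Since $\norm{\psi_j}=1$, the frequencies that are not primitive contribute to $\norm{g_d}^2$ at most
	\[\sum_{j\neq0}|\widehat g(j)|^2\left(1-|\widehat{\psi_j}(1)|^2\right)^d.\]
	For $j\ne0$ we have $\widehat{\psi_j}(1)=\int_0^1e((j\sqrt2-1)\theta)\,d\theta\neq0$, so this sum tends to zero as $d\to\infty$. Take $d$ large, restrict the Fourier series of $g_d$ to a large finite symmetric set of primitive vectors, and normalize.
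\end{proof}

By a \textit{cutoff} we mean a smooth function $\eta:\bR\to[0,1]$ with compact support in $(0,1)$. We need the following standard form of stationary phase.

\begin{prop}\label{prop:fresnel}
	Let $\eta$ be a cutoff. For all real $u$ and $T$ with $|T|\geq1$,
	\[|T|^{1/2}\int_{\bR}\eta(s)\,e\left(T\left(us-\frac{s^2}2\right)\right)ds=e\left(\frac{Tu^2}{2}-\frac{\sgn T}{8}\right)\left(\eta(u)+O_\eta\left(\frac{1}{|T|(1+u^2)}\right)\right).\]
\end{prop}

\begin{proof}
	The left hand side is $e(Tu^2/2)$ times the value at $u$ of the convolution of $\eta$ with $|T|^{1/2}e(-Ts^2/2)$. The Fourier transform of the latter function is $e(\rho^2/(2T)-\sgn T/8)$. Therefore the error term is
	\[\int_{\bR}\widehat\eta(\rho)\left(e\left(\frac{\rho^2}{2T}\right)-1\right)e(u\rho)\,d\rho.\]
	Since $\widehat\eta$ is a Schwartz function, the function multiplying $e(u\rho)$ and its second derivative both have $L^1$ norm $O_\eta(1/|T|)$. The bound follows.
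\end{proof}

The idea of the next proof is to let each of two polynomials decide how the domain of the other is divided. Both resulting functions have their spectrum on the same rank one matrices, with the same weights.

\begin{prop}\label{prop:moduli}
	Let $\mu,\nu\in\cP$ and $\eps>0$. There are primitive polynomials $G$ and $H$ on a common torus such that
	\[|\widehat G|=|\widehat H|,\qquad W(G,\mu)<\eps,\qquad W(H,\nu)<\eps.\]
\end{prop}

\begin{proof}
	It is enough to prove this with $4\eps$ in place of $\eps$. Apply Proposition \ref{prop:primitive} to $\mu$ and to $\nu$. We get $G_0$ on $\bT^d$ and $H_0$ on $\bT^{d'}$, with spectra $S$ and $S'$. Consider the set of $d\times d'$ integer matrices
	\[\cM=\{\xi\zeta^{\top};\;\xi\in S,\ \zeta\in S'\}.\]
	By primitivity, every $M\in\cM$ has exactly two representations, $(\xi,\zeta)$ and $(-\xi,-\zeta)$, and the entries of $M$ have greatest common divisor one. Fix a real $d\times d'$ matrix $B$ such that $b_M=\dprod BM\neq0$ for all $M\in\cM$, where the scalar product is taken entrywise. Fix also a cutoff $\eta$ with $\norm{1-\eta}_{L^2[0,1]}<\eps$.

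	The numbers $l_\zeta=2|\widehat{H_0}(\zeta)|^2$, $\zeta\in S'_+$, are positive and sum to one. Divide $[0,1)$ into intervals $[z_\zeta,z_\zeta+l_\zeta)$. For a large number $N$, define a function on $\bT^{d\times d'}\times\bT$ by
	\[G_N(\Theta,z)=\eta(s)\,G_0\left(\Theta\zeta-\tfrac12Nl_\zeta s^2B\zeta\right),\qquad z=z_\zeta+l_\zeta s,\quad 0\leq s<1.\]
	In the same way, divide $[0,1)$ into intervals $[z'_\xi,z'_\xi+l'_\xi)$ with $l'_\xi=2|\widehat{G_0}(\xi)|^2$, $\xi\in S_+$, and define
	\[H_N(\Theta,z)=\eta(s)\,H_0\left(\Theta^{\top}\xi-\tfrac12Nl'_\xi s^2B^{\top}\xi\right),\qquad z=z'_\xi+l'_\xi s,\quad 0\leq s<1.\]
	For each $\zeta\in S'_+$ the point $\Theta\zeta$ is uniform in $\bT^d$. Hence $G_N$ has the law of $\eta(s)G_0(\theta)$ with $s$ and $\theta$ uniform and independent, and $W(G_N,\mu)<2\eps$. Likewise $W(H_N,\nu)<2\eps$.

	Since $\xi\cdot\Theta\zeta=\zeta\cdot\Theta^{\top}\xi=\dprod{\xi\zeta^{\top}}{\Theta}$, the spectra of $G_N$ and $H_N$ lie in $\cM\times\bZ$. Let $M\in\cM$, and let $M=\xi\zeta^{\top}$ be its unique representation with $\zeta\in S'_+$. Only the interval of this $\zeta$ contributes to $\widehat{G_N}(M,j)$, and
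	\[\widehat{G_N}(M,j)=\widehat{G_0}(\xi)\,l_\zeta\,e(-jz_\zeta)\int_{\bR}\eta(s)\,e\left(-jl_\zeta s-\tfrac12Nl_\zeta b_Ms^2\right)ds.\]
	We apply Proposition \ref{prop:fresnel} with $T=Nl_\zeta b_M$ and $u=-j/(Nb_M)$. As $\sqrt{l_\zeta}=\sqrt2\,|\widehat{H_0}(\zeta)|$, we get
	\[|\widehat{G_N}(M,j)|=\frac{\sqrt2\,|\widehat{G_0}(\xi)|\,|\widehat{H_0}(\zeta)|}{\sqrt{N|b_M|}}\left(\eta(u)+O\left(\frac1{N(1+u^2)}\right)\right),\]
	with a constant independent of $N$ and $j$. The right hand side is symmetric in the roles of $G_0$ and $H_0$, and it is the same for both representations of $M$. So the same computation gives the same formula for $|\widehat{H_N}(M,j)|$. Since $\sum_j(1+u^2)^{-2}=O(N)$, we conclude that
	\[\sum_{M,j}\left(|\widehat{G_N}(M,j)|-|\widehat{H_N}(M,j)|\right)^2=O(N^{-2}).\]

	Fix $N$ for which this sum is less than $\eps^2$. Replace the modulus of every Fourier coefficient of $H_N$ by that of $G_N$, keeping its argument (a zero coefficient has argument zero). The new function is real and is within $\eps$ of $H_N$ in $L^2$. Finally, restrict both Fourier series to $|j|\leq J$, with $J$ so large that each function moves by less than $\eps$. All vectors of $\cM\times\bZ$ are primitive, so the resulting polynomials are as required.
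\end{proof}

\section{Sums of Plane Waves on the Flat Torus}\label{sec:waves}

Our next goal is to add up plane waves with profile $H$ and obtain $G$. We begin with a single frequency $\lambda$. What matters in the following formula is that the modulus of the main term does not depend on $\lambda$, and its phase is linear in $\lambda$. Consequently, all the harmonics of a profile are transported together.

\begin{prop}\label{prop:theta}
	Let $\eta$ be a cutoff, let $\lambda\neq0$ be an integer, and let $K\geq Q$ be positive integers such that $2\lambda$ divides $Q$. Set $c=(K-1)/(2KQ)$ and
	\[h_\lambda(x)=\frac1{\sqrt K}\sum_{a\in\bZ}\eta\left(\frac aK\right)e\left(\lambda(ca^2+ax)\right).\]
	If $x\in\bR$ and $Qx=r+u$ with $r\in\bZ$ and $0\leq u<1$, then
	\[h_\lambda(x)=\eta(u)\,e\left(\lambda\,\frac{Ku^2-r^2}{2Q}\right)+O_\eta\left(\frac QK\right).\]
\end{prop}

\begin{proof}
	By conjugation we may assume that $\lambda>0$. The integer $q=Q/\lambda$ is even, so $j\mapsto e(-j^2/(2q))$ has period $q$. Its sum over a period is the Gauss sum $\sqrt q\,e(-1/8)$. Shifting $j$ by an integer $a$, we get
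	\[e\left(\frac{a^2}{2q}\right)=\frac{e(1/8)}{\sqrt q}\sum_{j=0}^{q-1}e\left(-\frac{j^2}{2q}-\frac{ja}{q}\right).\]
	Since $\lambda c=1/(2q)-1/(2Kq)$ and $\lambda x=Qx/q$, it follows that
	\[h_\lambda(x)=\frac{e(1/8)}{\sqrt{qK}}\sum_{j=0}^{q-1}e\left(-\frac{j^2}{2q}\right)\sum_{a\in\bZ}\eta\left(\frac aK\right)e\left(\frac{(Qx-j)a}{q}-\frac{a^2}{2Kq}\right).\]
	Poisson summation in $a$ replaces the inner sum by an integral and extends the range of $j$ to $\bZ$. Substituting $a=Ks$ and writing $T=K/q\geq1$, we have
	\[h_\lambda(x)=e(1/8)\sum_{j\in\bZ}e\left(-\frac{j^2}{2q}\right)T^{1/2}\int_{\bR}\eta(s)\,e\left(T\left((Qx-j)s-\frac{s^2}2\right)\right)ds.\]
	Apply Proposition \ref{prop:fresnel} to each term. The errors sum to $O_\eta(1/T)=O_\eta(Q/K)$. The main term vanishes unless $j=r$, and for $j=r$ it is $\eta(u)\,e(Tu^2/2-r^2/(2q))$.
\end{proof}

Translating $x$ by $j/Q$, for an integer $j$, does not change $u$. It changes the phase by a term linear in $\lambda j$ and by the constant $-\lambda j^2/(2Q)$. We use these constants to turn the arguments of $\widehat H$ into those of $\widehat G$. This is the second place where primitivity is needed.

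\begin{prop}\label{prop:phases}
	Let $S\subseteq\bZ^d$ be a finite symmetric set of primitive vectors. Let $(\omega_\xi)_{\xi\in S}$ be complex numbers of modulus one with $\omega_{-\xi}=\overline{\omega_\xi}$. Let $\delta>0$ and $R\geq\max_{\xi\in S}|\xi|$. There are $v,w\in\bZ^d$ and a positive integer $Q$ such that
	\begin{enumerate}
		\item[(i)] $\xi\cdot w\neq0$ for all $\xi\in\bZ^d$ with $0<|\xi|\leq R$;
		\item[(ii)] for all $\xi\in S$, the integer $\xi\cdot w$ divides $\xi\cdot v$, and $2\,\xi\cdot w$ divides $Q$;
		\item[(iii)] for all $\xi\in S$,
		\[\left|e\left(-\frac{(\xi\cdot v)^2}{2Q\,(\xi\cdot w)}\right)-\omega_\xi\right|<\delta.\]
	\end{enumerate}
\end{prop}

\begin{proof}
	Fix $v_0\in\bZ^d$ with $\xi\cdot v_0\neq0$ for all $\xi\in S$. Consider the rational functions
	\[\varphi_\xi(w)=\frac{(\xi\cdot v_0)^2}{\xi\cdot w},\qquad w\in\bR^d.\]
	For $\xi\in S_+$ they have poles along distinct hyperplanes, so they are linearly independent. A nonzero rational function vanishes only on a null set. Hence, for almost every $w\in\bR^d$, condition (i) holds and the numbers $\varphi_\xi(w)$, $\xi\in S_+$, are linearly independent over $\mathbb Q$. For such $w$, Kronecker's theorem gives a real $\tau>0$ with
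	\begin{equation}\label{eq:kronecker}
		\left|e(-\tau\varphi_\xi(w))-\omega_\xi\right|<\delta
	\end{equation}
	for all $\xi\in S_+$. By conjugation this holds for all $\xi\in S$.

	Conditions (i) and \eqref{eq:kronecker} are open, so we may move $w$ and $\tau$ to rational values. They are also preserved when $w$ and $\tau$ are multiplied by the same positive integer. So we may assume that $w\in\bZ^d$ and that $\tau$ is a positive integer. Let $D=\prod_{\xi\in S_+}|\xi\cdot w|$, and set
	\[v=2\tau Dv_0,\qquad Q=2\tau D^2.\]
	Then (ii) holds. Since $(2\tau D)^2/(2Q)=\tau$, condition (iii) is \eqref{eq:kronecker}.
\end{proof}

For a cutoff $\eta$ and $s\in\bR^k$ we write $\eta_k(s)=\eta(s_1)\cdots\eta(s_k)$. Fractional parts of vectors are taken coordinatewise.

\begin{prop}\label{prop:waves}
	Let $G$ and $H$ be primitive polynomials on $\bT^d$ with $|\widehat G|=|\widehat H|$, and let $S$ be their spectrum. Let $k\geq1$, let $\eta$ be a cutoff, and let $\eps>0$ and $R\geq\max_{\xi\in S}|\xi|$. There are a positive integer $Q$ and a vector $w\in\bZ^d$, with $\xi\cdot w\neq0$ whenever $\xi\in\bZ^d$ and $0<|\xi|\leq R$, for which the following holds. For every sufficiently large integer $K$ there are points $\theta_a\in\bT^d$, $a\in\bZ^k$, and a map $\Phi:[0,1)^k\to\bT^d$ such that
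	\[\left|K^{-k/2}\sum_{a\in\bZ^k}\eta_k\left(\frac aK\right)H\big((a\cdot x+y)w+\theta_a\big)-\eta_k(\{Qx\})\,G\big(yw+\Phi(x)\big)\right|\leq\eps\]
	for all $x\in[0,1)^k$ and $y\in[0,1)$.
\end{prop}

\begin{proof}
	Apply Proposition \ref{prop:phases} with $\omega_\xi=\widehat G(\xi)/\widehat H(\xi)$ and with $\delta$ so small that $\delta\sum_\xi|\widehat H(\xi)|\leq\eps/2$. For $\xi\in S$ define the integers $\lambda_\xi=\xi\cdot w$ and $j_\xi=(\xi\cdot v)/\lambda_\xi$. For $K\geq Q$, take $c$ as in Proposition \ref{prop:theta} and set
	\[\theta_a=c|a|^2w+\frac{a_1}{Q}\,v.\]
	Denote the normalized sum in the statement by $F(x,y)$. Expanding $H$ in its Fourier series, we have
	\[F(x,y)=\sum_{\xi\in S}\widehat H(\xi)\,e(\lambda_\xi y)\,h_{\lambda_\xi}\left(x_1+\frac{j_\xi}Q\right)\prod_{i=2}^kh_{\lambda_\xi}(x_i).\]
	Write $Qx=r+u$ with $r\in\bZ^k$ and $u=\{Qx\}$. The translation by $j_\xi/Q$ replaces $r_1$ by $r_1+j_\xi$, and
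	\[\frac{\lambda_\xi(r_1+j_\xi)^2}{2Q}=\frac{\lambda_\xi r_1^2}{2Q}+\frac{r_1\,(\xi\cdot v)}{Q}+\frac{(\xi\cdot v)^2}{2Q\lambda_\xi}.\]
	We define
	\[\Phi(x)=\frac{K|u|^2-|r|^2}{2Q}\,w-\frac{r_1}{Q}\,v.\]
	Proposition \ref{prop:theta} now gives
	\[F(x,y)=\eta_k(u)\sum_{\xi\in S}\widehat H(\xi)\,e\left(-\frac{(\xi\cdot v)^2}{2Q\lambda_\xi}\right)e\big(\xi\cdot(yw+\Phi(x))\big)+O\left(\frac1K\right),\]
	with a constant independent of $K$, $x$ and $y$. By (iii), the last sum differs from $G(yw+\Phi(x))$ by at most $\eps/2$. For large $K$ the error term is also at most $\eps/2$.
\end{proof}

\section{Intersection With Random Affine Subspaces}\label{sec:subspaces}

In this section we prove Theorem \ref{thm:general}. We first treat hyperplanes, by restricting the sum of Proposition \ref{prop:waves} to a grid. For $1\leq K\leq p$, let $\cH_K$ be the family of the $K^kp$ hyperplanes
\[E_{a,b}=\{(x,y)\in\bZ_p^k\times\bZ_p;\;a\cdot x+y=b\},\qquad a\in\{0,\ldots,K-1\}^k,\quad b\in\bZ_p.\]

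\begin{prop}\label{prop:hyperplanes}
	Fix $k\geq1$ and $\mu,\nu\in\cP$. Let $K=K(p)\leq p$ be integers tending to infinity. There are functions $f_p:\bZ_p^{k+1}\to\bR$ of mean zero such that
	\[W(f_p,\mu)\to0\qquad\text{and}\qquad W\left((K/p)^{k/2}\,Uf_p\big|_{\cH_K},\,\nu\right)\to0.\]
\end{prop}

\begin{proof}
	Fix $\eps>0$. We construct functions for which both distances are at most $4\eps$ for all large $p$. Letting $\eps$ tend to zero slowly with $p$ then proves the proposition.

	Take $G$ and $H$ from Proposition \ref{prop:moduli}. Denote their torus by $\bT^d$ and their spectrum by $S$. Choose a cutoff $\eta$ such that
	\begin{equation}\label{eq:cutoff}
		\max\{\norm G_\infty,\norm H_\infty\}\cdot\norm{1-\eta_k}_{L^2([0,1]^k)}<\eps.
	\end{equation}
	Next, choose $R\geq\max_{\xi\in S}|\xi|$ such that every random point $X\in\bT^d$ with $\bE e(\xi\cdot X)=0$ for all $0<|\xi|\leq R$ satisfies
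	\begin{equation}\label{eq:equidistribution}
		W(G(X),\mu)<2\eps\qquad\text{and}\qquad W(H(X),\nu)<2\eps.
	\end{equation}
	Such an $R$ exists. Indeed, any sequence of such random points with $R\to\infty$ converges in distribution to the uniform measure, and $G$ and $H$ are bounded and continuous.

	Let $Q$ and $w$ be given by Proposition \ref{prop:waves}. None of the choices so far depends on $p$. Assume that $p>\max\{Q,R|w|\}$ and that $K$ is large, and take $\theta_a$ and $\Phi$ from the same proposition. For $0<|\xi|\leq R$ the integer $\xi\cdot w$ is not divisible by $p$. Therefore, for every $\theta\in\bT^d$, \eqref{eq:equidistribution} applies to $X=yw/p+\theta$ with $y$ uniform in $\bZ_p$. For the same reason each of the functions
	\[H_a(b)=H(bw/p+\theta_a),\qquad b\in\bZ_p,\]
	has mean zero. We define
	\[f_p(x,y)=K^{-k/2}\sum_{a\in\{0,\ldots,K-1\}^k}\eta_k\left(\frac aK\right)H_a(a\cdot x+y),\qquad (x,y)\in\bZ_p^k\times\bZ_p.\]
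	This function has mean zero.

	We first find the law of $f_p$. Identify $\bZ_p$ with $\{0,\ldots,p-1\}$, and set $g(x,y)=G(yw/p+\Phi(x/p))$. By Proposition \ref{prop:waves},
	\[\left|f_p(x,y)-\eta_k(\{Qx/p\})\,g(x,y)\right|\leq\eps.\]
	Since $Q$ is invertible modulo $p$, the point $\{Qx/p\}$ is uniform on the grid of mesh $1/p$ in $[0,1)^k$. By \eqref{eq:cutoff} and the convergence of Riemann sums, $\norm{f_p-g}\leq2\eps$ for large $p$. For each fixed $x$ the law of $g(x,\cdot)$ is within $2\eps$ of $\mu$, by \eqref{eq:equidistribution}. The law of $g$ is a mixture of these laws, so $W(f_p,\mu)\leq4\eps$.

	We turn to the Radon transform. Let $a'\neq a$ be two elements of $\{0,\ldots,K-1\}^k$. They are distinct modulo $p$, because $K\leq p$. On $E_{a,b}$ we have $a'\cdot x+y=b+(a'-a)\cdot x$, which takes each value in $\bZ_p$ equally often. So the term of $a'$ sums to zero over $E_{a,b}$, while the term of $a$ is constant there. Hence
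	\[(K/p)^{k/2}\,Uf_p(E_{a,b})=\eta_k\left(\frac aK\right)H_a(b).\]
	Since $K\to\infty$, \eqref{eq:cutoff} shows that for large $p$ the right hand side is within $\eps$ of $H_a(b)$ in $L^2(\cH_K)$. For each fixed $a$ the law of $H_a$ is within $2\eps$ of $\nu$. So the second distance is at most $3\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
	Let $K=\lfloor p\,t^{-2/k}\rfloor$. The assumptions on $t$ give $K\leq p$ and $K\to\infty$, and so $(p/K)^{k/2}=(1+o(1))t$. Take $f_p$ from Proposition \ref{prop:hyperplanes}, with $\mu=\nu_s$ and $s=\sqrt{(1-\alpha)/\alpha}$. The space $\bZ_p^{k+1}$ has $(1+o(1))p^{k+1}$ affine hyperplanes, so the proportion of them that lies in $\cH_K$ is $(1+o(1))/t^2$.

	Let $\pi:\bZ_p^n\to\bZ_p^{k+1}$ be the projection to the first $k+1$ coordinates, and define
	\[\cE_p=\{E;\;\pi(E)\in\cH_K\}.\]
	The linear subspace parallel to $E$ has fewer than $p^k$ nonzero vectors, and a random one of them lies in $\ker\pi$ with probability at most $p^{-k-1}$. Hence $\pi$ is injective on $E$ with probability at least $1-1/p$. Conditioned on this event $\pi(E)$ is a uniformly random hyperplane, since its law is invariant under the affine group of $\bZ_p^{k+1}$. It follows that $\bP(E\in\cE_p)=(1+o(1))/t^2$, and that $\pi(E)$ is uniform in $\cH_K$ when conditioned on $E\in\cE_p$.

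	The function $\tilde f_p=f_p\circ\pi$ has the same law as $f_p$, and $U\tilde f_p(E)=Uf_p(\pi(E))$ for $E\in\cE_p$. So the conditional law of $U\tilde f_p/t$ converges to $\nu$. Let $A_p$ be the sets that Proposition \ref{prop:rounding} assigns to $\tilde f_p$. Then
	\[\bE\left(\frac{(Z_{A_p}-U\tilde f_p)^2}{t^2}\;\middle|\;E\in\cE_p\right)\leq\frac{\Vert Z_{A_p}-U\tilde f_p\Vert^2}{t^2\,\bP(E\in\cE_p)}\to0,\]
	and the conditional law of $Z_{A_p}/t$ also converges to $\nu$.
\end{proof}

\section{Random Lines}\label{sec:lines}

We now set $k=1$, deduce Theorems \ref{thm:tails}, \ref{thm:laws} and \ref{thm:incidence}, and then examine the cases they leave out.

\begin{proof}[Proof of Theorem \ref{thm:laws}]
	By Proposition \ref{prop:variance}, $\bE Z_A=0$ and $\bE Z_A^2\leq1$. These variables are uniformly integrable, so a limit law has mean zero. By Fatou's lemma its variance is at most one.

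	Conversely, if $\nu\in\cP$ we apply Theorem \ref{thm:general} with $t=1$, in which case $\bP(L\in\cE_p)\to1$. If $\nu$ has mean zero and variance $V<1$, it is the weak limit of the measures
	\[\left(1-\frac1j\right)\nu+\frac1{2j}\left(\delta_{s_j}+\delta_{-s_j}\right)\in\cP,\qquad s_j=\sqrt{j-(j-1)V}.\]
	Weak convergence is metrizable, so a diagonal argument finishes the proof.
\end{proof}

For the other two theorems we need sets whose positive deviations concentrate near one value.

\begin{cor}\label{cor:spike}
	Let $n\geq2$, let $1\leq z=z(p)=o(\sqrt p)$, and fix $\gamma\in(0,1)$. For all large $p$ there is a set $A\subseteq\bZ_p^n$ of size $\lfloor\alpha p^n\rfloor$ such that
	\[\bP\big(Z_A\geq(1-\gamma)z\big)\geq\frac{1-\gamma}{1+z^2}.\]
	The same statement holds for $-Z_A$.
\end{cor}

\begin{proof}
	Suppose that the claim fails along a sequence of primes. We may assume that $z\to z_0\in[1,\infty]$ along it. If $z_0<\infty$, Theorem \ref{thm:laws} with $\nu=\nu_{z_0}$ gives a contradiction. If $z_0=\infty$, fix $s$ with $s^2/(1+s^2)>1-\gamma$, and apply Theorem \ref{thm:general} with $\nu=\nu_s$ and $t=\max\{1,z/s\}$. Along our sequence we get
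	\[\bP\big(Z_{A_p}\geq(1-\gamma)z\big)\geq(1-o(1))\,\frac{s^2}{z^2}\cdot\frac1{1+s^2},\]
	which is again a contradiction. For $-Z_A$ we use the reflected measures.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tails}]
	The upper bounds $1/t^2$ and $1/(1+t^2)$ are the inequalities of Chebyshev and Cantelli. For the lower bounds fix $\gamma\in(0,1)$. Theorem \ref{thm:general}, with $\nu=\nu_1$ and with $t/(1-\gamma)$ in place of $t$, gives sets with
	\[\bP(|Z_A|\geq t)\geq(1-o(1))\frac{(1-\gamma)^2}{t^2}.\]
	Corollary \ref{cor:spike} with $z=t/(1-\gamma)$ gives sets with $\bP(Z_A\geq t)\geq(1-\gamma)^3/(1+t^2)$. Since $\gamma$ is arbitrary, the theorem follows.
\end{proof}

\begin{remark}
	These proofs use only Proposition \ref{prop:variance} and Theorem \ref{thm:general}. So Theorems \ref{thm:tails} and \ref{thm:laws} hold for affine subspaces of any fixed dimension $k<n$, the former in the range $1\leq t=o(p^{k/2})$.
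\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:incidence}]
	Let $N=p^2+p$, so that $\beta=\ell/N\leq1/2$. For any set $A$ and any family $\cL$ of $\ell$ lines,
	\[I(A,\cL)-\frac{\#A\,\#\cL}{p}=\sqrt{m(1-m)p}\,\sum_{L\in\cL}Z_A(L).\]
	The last sum equals $N\,\bE\big(Z_A(1_{\cL}-\beta)\big)$. By the Cauchy--Schwarz inequality its modulus is at most $N\sqrt{\beta(1-\beta)}\norm{Z_A}$. Since $\norm{Z_A}^2=p/(p+1)$, this is exactly \eqref{eq:incidence}. It remains to find $A$ and $\cL$ for which the sum is at least $(1-o(1))N\sqrt{\beta(1-\beta)}$.

	Set $z=\sqrt{(1-\beta)/\beta}$. Then $1\leq z=o(\sqrt p)$, and we have $1/(1+z^2)=\beta$ and $\ell z=N\sqrt{\beta(1-\beta)}$. Fix $\gamma\in(0,1)$ and take $A$ from Corollary \ref{cor:spike}. Let $\Sigma(j)$ be the sum of the $j$ largest values of $Z_A$, and let $j_0=\lceil(1-\gamma)\ell\rceil\leq\ell$. The corollary gives $\Sigma(j_0)\geq(1-\gamma)^2\ell z$. The sequence $\Sigma$ is concave and $\Sigma(N)=0$. Using $\ell\leq N/2$, we get
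	\[\Sigma(\ell)\geq\frac{N-\ell}{N-j_0}\,\Sigma(j_0)\geq\frac{(1-\gamma)^2}{1+\gamma}\,\ell z.\]
	We take for $\cL$ the $\ell$ lines on which $Z_A$ is largest, and let $\gamma$ tend to zero slowly. For the negative sign we argue with $-Z_A$.
\end{proof}

We finish with two arithmetic obstructions in the plane. The first shows that the $o(1)$ in Theorem \ref{thm:incidence} cannot be removed. Both come from the identity
\begin{equation}\label{eq:inversion}
	\sum_{L\ni x}\#(A\cap L)=\#A+p\,1_A(x),\qquad x\in\bZ_p^2.
\end{equation}

\begin{remark}\label{rmk:exact}
	This argument is standard. Let $0<m,\beta<1$. Equality in \eqref{eq:incidence} forces $\#(A\cap L)$ to take exactly two values. Comparing \eqref{eq:inversion} at a point of $A$ and at a point outside $A$, we see that their difference divides $p$. It is not $p$, since some line meets both $A$ and its complement. So it is one, and the variance of $\#(A\cap L)$ is at most $1/4$. By Proposition \ref{prop:variance}, this is impossible when $m\to\alpha$ and $p$ is large.
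\end{remark}

The second obstruction shows that the range of $t$ in Theorem \ref{thm:tails} cannot be extended.

\begin{prop}\label{prop:endpoint}
	Let $n=2$ and $t/\sqrt p\to\kappa\in(0,\infty)$. Assume that, along some sequence of primes, there are sets $A$ of size $\lfloor\alpha p^2\rfloor$ with $\bP(|Z_A|\geq t)=(1+o(1))/t^2$. Then $1/\big(\kappa\sqrt{\alpha(1-\alpha)}\big)$ is an integer.
\end{prop}

\begin{proof}
	Let $Y=t\,\sgn(Z_A)1_{\{|Z_A|\geq t\}}$. Since $(Z_A-Y)Y\geq0$, we have
	\[\norm{Z_A-Y}^2\leq\norm{Z_A}^2-\norm Y^2=o(1).\]
	The adjoint of $U$ is given by $U^*g(x)=\frac{\sqrt p}{p+1}\sum_{L\ni x}g(L)$, and \eqref{eq:inversion} says that $U^*Z_A=\frac p{p+1}f_A$. Applying $U^*$ and then subtracting the mean is the adjoint of the restriction of $U$ to functions of mean zero. By Proposition \ref{prop:variance} this operator has norm at most one. Hence there are constants $C_p$ such that
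	\[\norm{f_A-U^*Y-C_p}\to0.\]
	Both $A$ and its complement have density bounded away from zero, so there are points $x\in A$ and $x'\notin A$ at which $f_A-U^*Y-C_p=o(1)$. Therefore
	\[U^*Y(x)-U^*Y(x')=f_A(x)-f_A(x')+o(1)\to\frac1{\sqrt{\alpha(1-\alpha)}}.\]
	The left hand side is an integer multiple of $t\sqrt p/(p+1)$, which tends to $\kappa$. So the limit is an integer multiple of $\kappa$.
\end{proof}

\end{document}
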